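# Exact Relaxation Thresholds for Cyclic Subgradient Projections on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract** On each Hadamard manifold of dimension at least two, we find the exact threshold below which relaxation parameters, bounded away from zero, make the cyclic subgradient projection algorithm solve every consistent convex feasibility problem from initial distance at most $r$. Above the threshold, two smooth strongly convex constraints with a Slater point produce a cycle. The threshold is positive if and only if the integrals of the Ricci curvature over unit geodesic segments are bounded. For Hadamard manifolds, this is therefore the weakest possible replacement for the lower curvature bound of Wang, Li and Yao (J Optim Theory Appl 164, 202–217, 2015), if the relaxation bound is to depend only on the manifold and on $r$. We also characterize the nonincreasing relaxation sequences in $]0,2]$ that work from every initial point on every complete manifold with curvature bounded from below. For example, $c/(k+1)$ works exactly when $c\le 1$.

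**Keywords** Convex feasibility problem · Cyclic subgradient projection algorithm · Hadamard manifold · Relaxation parameter · Ricci curvature

**Mathematics Subject Classification** 90C25 · 65K05 · 53C20

## 1 Introduction

A convex feasibility problem (CFP, for short) asks for a common solution of finitely many convex inequalities. The cyclic subgradient projection algorithm of Censor and Lent [1] visits the inequalities in turn. At a violated one it takes Polyak's step [2], multiplied by a relaxation parameter $\alpha_k$. In Euclidean spaces it converges whenever $0<\inf_k\alpha_k\le\sup_k\alpha_k<2$.

Bento and Melo [3] showed that the same range is valid on complete manifolds of non-negative curvature. Wang, Li and Yao [4] treated sectional curvature bounded from below by $\kappa<0$. They proved convergence, and finite termination under a Slater condition, provided that

$$0<\inf_k\alpha_k\le\sup_k\alpha_k<2\hbar\big(2\sqrt{|\kappa|}\,r_0\big),\qquad \hbar(t):=\frac{\tanh t}{t},\tag{1}$$

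where $r_0$ is the initial distance to the target set. They asked how similar results could be obtained without the curvature bound.

Linear convergence under the Slater condition was later established in [5]. For the minimization of one function, Ferreira, Louzeiro and Prudente [6] allow any constant parameter below $2\hbar(\sqrt{|\kappa|}\,r_0)$. Prescribed diminishing step lengths are studied in [6–8]. These works give sufficient conditions under a lower curvature bound, while [9] avoids that bound by using horospherical convexity. The lower bounds of [10–12] concern the number of oracle calls in hyperbolic space. To our knowledge, the admissible relaxation parameters on a given manifold have not been determined.

The purpose of the present paper is to determine how far (1) and its curvature hypothesis can be weakened. Let $M$ be a Hadamard manifold of dimension at least two. We show that the best upper bound in (1), valid for all problems on $M$ with $r_0\le r$, is

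$$\alpha_M(r)=\frac{2}{\Lambda_M(r)},\qquad \Lambda_M(r):=\sup_{d(x,z)\le r}\big\|\nabla^2\tfrac12d^2(\cdot,z)(x)\big\|.$$

This Hessian is familiar from upper estimates; see [13]. The new point is the converse: a single point at which it exceeds $2/\alpha$ produces a cycle, which is attracting when $\alpha<2$. It follows that there are exactly three possibilities:

- $M$ is flat, and $\alpha_M\equiv2$.
- $M$ is not flat, the integrals of its Ricci curvature over unit geodesic segments are bounded, and $\alpha_M(r)$ has exact order $1/r$ as $r\to\infty$. This class contains surfaces with curvature unbounded from below.
- These integrals are unbounded, and $\alpha_M\equiv0$.

Thus no constant parameter works for all problems and initial points on any nonflat Hadamard manifold. We therefore also consider nonincreasing sequences $\{\alpha_k\}\subseteq\,]0,2]$. Such a sequence works for all problems and initial points, on all complete manifolds with curvature bounded from below, if and only if

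$$\sum_{k=0}^\infty\frac{\ln(1+\alpha_kP_k)}{P_k}=\infty,\qquad\text{where } P_k:=\prod_{j<k}(1+\alpha_j).\tag{2}$$

In particular, $\alpha_k=1/(k+1)$ requires no knowledge of $\kappa$ or $r_0$. The conditions $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, however, do not prevent escape to infinity.

Two ideas in our constructions come from Criscitiello and Boumal. Lemma 3.3 is a smooth version, with a prescribed germ, of their observation that the subgradient inequality is pointwise sharp [10, Proposition 35]. Theorem 5.2 deflects gradients by distances to half-planes, as in [10, Appendix A]. Our convergence arguments follow the Fejér scheme of [3, 4].

Section 2 collects the geometric facts that we use, and Sect. 3 contains the algorithm and three lemmas. The threshold is computed in Sect. 4, and criterion (2) is proved in Sect. 5.

## 2 Notations and Preliminaries

We refer to [14–16] for the facts in this section. Throughout, $M$ is a complete connected Riemannian manifold of finite dimension $n$, and smooth means $C^\infty$. The closed ball with center $z$ and radius $r$ is $\mathbb B(z,r)$. For a point or a set $S$, we write $d_S$ for the distance to $S$ and put $\rho_S:=\frac12d_S^2$.

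A function $f:M\to\mathbb R$ is convex if it is convex along every geodesic. A smooth $f$ is strongly convex if $\nabla^2f\ge c\,\mathrm{Id}$ on $M$ for some $c>0$. For convex $f$, the set $\partial f(x)$ consists of all $g\in T_xM$ such that
$$f(\exp_xv)\ge f(x)+\langle g,v\rangle\quad\text{for each }v\in T_xM.$$
These sets are nonempty, and uniformly bounded when $x$ ranges over a bounded set [4, Sect. 2].

If $r>0$ is less than the injectivity radius at $z$, then $\rho_z$ is smooth near $\mathbb B(z,r)$. In this case we define
$$\Lambda(z,r):=\max\{\nabla^2\rho_z(w,w):\ x\in\mathbb B(z,r),\ w\in T_xM,\ \|w\|=1\}.$$
Since $\nabla^2\rho_z(z)=\mathrm{Id}$, we have $\Lambda(z,r)\ge1$, and $\Lambda(z,r)\to1$ as $r\to0$. On a Hadamard manifold (one that is complete, simply connected and non-positively curved), every $r>0$ is allowed, and $\Lambda_M(r)=\sup_z\Lambda(z,r)\in[1,\infty]$.

**Proposition 2.1** *Let $M$ be a Hadamard manifold.*

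(i) *Each $\exp_x$ is a diffeomorphism, and its inverse is $1$-Lipschitz.*

(ii) *If $S$ is nonempty, closed and convex, then $d_S$ is convex. If $S$ is a point or a complete geodesic, then $\rho_S$ is smooth and $\nabla\rho_S(x)=-\exp_x^{-1}\pi_S(x)$, where $\pi_S(x)$ is the point of $S$ nearest to $x$.*

(iii) *We have $\nabla^2\rho_z\ge\mathrm{Id}$. At $x\ne z$, the vector $\nabla\rho_z(x)$ is an eigenvector with eigenvalue $1$.*

(iv) *Let $\gamma$ be a unit-speed geodesic with $\gamma(0)=z$. For $t>0$, let $U(t)$ be the restriction of $\nabla^2d_z$ to $\gamma'(t)^\perp$. Then $\nabla^2\rho_z=tU(t)$ on this subspace, and*
$$U'+U^2=A,\tag{3}$$
*where $A:=-R(\cdot,\gamma')\gamma'$ is positive semidefinite with trace $|\mathrm{Ric}(\gamma',\gamma')|$.*

We also need the hinge form of Toponogov's theorem; see [4, Propositions 2.1 and 2.2].

**Proposition 2.2** *Suppose that the sectional curvature of $M$ is at least $-1$. Let $\gamma$ be a unit-speed geodesic that leaves $x$ at angle $\theta$ to a minimal geodesic from $x$ to $z$. Then, with $r:=d(x,z)$,*
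$$\cosh d(\gamma(t),z)\le\cosh r\cosh t-\sinh r\sinh t\cos\theta\quad\text{for each }t\ge0.$$

## 3 Algorithm and Auxiliary Results

A *problem* consists of convex functions $f_1,\dots,f_m:M\to\mathbb R$ and *levels* $f_1^*,\dots,f_m^*$, which are either all zero or all negative. We put
$$Q:=\{x: f_i(x)\le0\ \text{for all }i\},\qquad C:=\{x: f_i(x)\le f_i^*\ \text{for all }i\},$$
and always assume that $C\neq\emptyset$. The two types of levels are those of [4, Theorem 4.1] and [4, Theorem 5.1], respectively. The following is the algorithm of [3, 4].

**Algorithm 3.1** Let $x^0\in M$ and positive numbers $\{\alpha_k\}$ be given. For $k=0,1,\dots$, do the following.

*Step 1.* Stop if $x^k\in Q$. Otherwise, let $i_k:=(k\bmod m)+1$, and call $k$ *active* if $f_{i_k}(x^k)>0$.

*Step 2.* If $k$ is not active, put $s_k:=t_k:=0$ and $x^{k+1}:=x^k$.

*Step 3.* If $k$ is active, choose $g^k\in\partial f_{i_k}(x^k)$ and put
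$$s_k:=\frac{f_{i_k}(x^k)-f^*_{i_k}}{\|g^k\|},\quad t_k:=\alpha_ks_k,\quad\gamma_k(t):=\exp_{x^k}\Big(-t\frac{g^k}{\|g^k\|}\Big),\quad x^{k+1}:=\gamma_k(t_k).$$

Any sequence obtained in this way is called a *run*. A run *succeeds* if it stops, or if the levels are zero and it converges to a point of $Q$. Thus, for negative levels, success means finite termination.

Let $k$ be active and $z\in C$. The subgradient inequality shows that $g^k\ne0$ and that
$$\langle\gamma_k'(0),v\rangle\ge s_k\quad\text{whenever }\exp_{x^k}v=z.\tag{4}$$

**Lemma 3.1** *Let $z\in C$, and let $r>0$ be less than the injectivity radius at $z$. If $d(x^k,z)\le r$ and $\alpha_k\Lambda(z,r)<2$, then*
$$d^2(x^{k+1},z)\le d^2(x^k,z)-\big(2-\alpha_k\Lambda(z,r)\big)\alpha_ks_k^2 .$$

*Proof* We may assume that $k$ is active. Put $\phi:=\rho_z\circ\gamma_k$. By (4), $\phi'(0)\le-s_k<0$. Hence the largest $T\le t_k$ with $\gamma_k([0,T])\subseteq\mathbb B(z,r)$ is positive. Taylor's formula gives
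$$\phi(T)\le\phi(0)-s_kT+\tfrac12\Lambda(z,r)T^2<\phi(0).$$
So $d(\gamma_k(T),z)<r$, which forces $T=t_k$. The displayed estimate is then the assertion. □

Write $N_j:=\{jm,\dots,jm+m-1\}$ for the indices of the $j$th sweep through the constraints.

**Lemma 3.2** *Suppose that $\limsup_k\alpha_k<2$ and $\sum_j\min_{k\in N_j}\alpha_k=\infty$. Then every bounded run with $\sum_k\alpha_ks_k^2<\infty$ succeeds.*

*Proof* Assume that the run does not stop, and let $L$ bound all $\|g^k\|$. By the hypotheses, there is a subsequence of indices $j$ along which $\max_{k\in N_j}s_k\to0$ and $x^{jm}$ tends to some $x^\infty$.

Every $N_j$ contains an active index, since otherwise $x^{jm}\in Q$. An active index satisfies $Ls_k>|f^*_{i_k}|$. Hence the levels are zero, and $f_{i_k}(x^k)\le Ls_k$ for all $k$. As $d(x^k,x^{k+1})\le\alpha_ks_k$, all iterates of the selected sweeps tend to $x^\infty$. By continuity, $x^\infty\in Q=C$.

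For each small $\varepsilon>0$, we have $\alpha_k\Lambda(x^\infty,\varepsilon)<2$ for all large $k$. The run visits $\mathbb B(x^\infty,\varepsilon)$ infinitely often, so by Lemma 3.1 it eventually stays there. Thus $x^k\to x^\infty$. □

The next lemma extends a locally given constraint to a global one for which a chosen point $z$ is strictly feasible. The second inequality in (5) is necessary for this, by the subgradient inequality.

**Lemma 3.3** *Let $M$ be a Hadamard manifold and $p\ne z$. Let $G$ be smooth near $p$, with $\nabla^2G(p)$ positive definite and*
$$0<G(p)<\langle\nabla G(p),\nabla\rho_z(p)\rangle.\tag{5}$$
*Then there is a smooth strongly convex $f:M\to\mathbb R$ such that $f=G$ near $p$ and $f(z)<0$.*

*Proof* We first match the value and the gradient at $p$. Write $\nabla G(p)=\beta\nabla d_z(p)+v$ with $v\perp\nabla d_z(p)$. By (5), $\beta\,d(p,z)>G(p)>0$.

For small $\eta>0$, put $p_\eta:=\exp_p(-\eta v)$. Let $\Gamma_\eta$ be the complete geodesic with $\Gamma_\eta(0)=p_\eta$ and $\Gamma_\eta'(0)=\nabla d_z(p_\eta)$. It passes through $z$. The function $\psi:=\rho_p\circ\Gamma_\eta$ satisfies $\psi''\ge1$. Since $\nabla\rho_p(p_\eta)$ is the parallel transport of $-\eta v$, and $v\perp\nabla d_z(p)$, we also have
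$$\psi'(0)=\langle\nabla\rho_p(p_\eta),\nabla d_z(p_\eta)\rangle=O(\eta^2).$$
Hence the point of $\Gamma_\eta$ nearest to $p$ is within $O(\eta^2)$ of $p_\eta$. By Proposition 2.1(i) and (ii),
$$\nabla\rho_{\Gamma_\eta}(p)=\eta v+O(\eta^2),\qquad\rho_{\Gamma_\eta}(p)=O(\eta^2),\qquad\rho_{\Gamma_\eta}(z)=0.$$
Therefore the smooth convex function
$$F_\eta:=\beta\sqrt{d_z^2+\eta^2}+\eta^{-1}\rho_{\Gamma_\eta}$$
satisfies $e_\eta:=\nabla G(p)-\nabla F_\eta(p)=O(\eta)$ and $F_\eta(p)-F_\eta(z)\to\beta\,d(p,z)$ as $\eta\to0$.

The points $y_\eta:=\exp_p(-e_\eta/\eta)$ stay bounded, and $\eta\nabla\rho_{y_\eta}(p)=e_\eta$. Let $F$ be $F_\eta+\eta\rho_{y_\eta}$ plus the constant that makes $F(p)=G(p)$. Then $F$ is smooth and strongly convex, $\nabla F(p)=\nabla G(p)$, and $F(z)\to G(p)-\beta\,d(p,z)<0$. Fix $\eta$ such that $F(z)<0$.

We now match the germ by the standard logarithmic cutoff. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. For small $\delta>0$, put $\chi:=\chi_0(\ln d_p/\ln\delta)$, with $\chi(p):=1$. Then $\chi=1$ on $\mathbb B(p,\delta^2)$ and $\chi=0$ outside $\mathbb B(p,\delta)$. On the latter ball, with $c$ independent of $\delta$,
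$$d_p\|\nabla\chi\|+d_p^2\|\nabla^2\chi\|\le\frac{c}{|\ln\delta|},\qquad|G-F|\le c\,d_p^2,\qquad\|\nabla(G-F)\|\le c\,d_p .$$
So $f:=F+\chi(G-F)$ satisfies, uniformly on that ball,
$$\nabla^2f=(1-\chi)\nabla^2F+\chi\nabla^2G+O(1/|\ln\delta|).$$
Both Hessians on the right are uniformly positive definite near $p$. Hence $f$ has all the required properties when $\delta<d(p,z)$ is small enough. □

## 4 The Exact Threshold

In this section, $M$ is a Hadamard manifold of dimension $n\ge2$. No lower curvature bound is assumed.

**Theorem 4.1** *Let $z\in M$ and $r>0$.*

(i) *If $z\in C$, $d(x^0,z)\le r$ and $0<\inf_k\alpha_k\le\sup_k\alpha_k<2/\Lambda(z,r)$, then every run succeeds.*

(ii) *Let $\alpha>2/\Lambda(z,r)$. For either type of levels, there are a problem with $m=2$ and distinct points $p,q$ in the interior of $\mathbb B(z,r)$ with the following properties. The functions $f_1,f_2$ are smooth and strongly convex, and $f_i(z)<f_i^*$ for $i=1,2$. The run with $\alpha_k\equiv\alpha$ and $x^0=p$ is the infinite sequence $p,q,p,q,\dots$. If $\alpha<2$, then every run with $\alpha_k\equiv\alpha$ that starts sufficiently near $p$ satisfies $x^{2k}\to p$ and $x^{2k+1}\to q$.*

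*Proof* (i) By Lemma 3.1 and induction, the run stays in $\mathbb B(z,r)$ and $\sum_k\alpha_ks_k^2<\infty$. Since $\Lambda(z,r)\ge1$, Lemma 3.2 applies.

(ii) By continuity, there is $x$ with $0<d(x,z)<r$ at which the largest eigenvalue of $\nabla^2\rho_z$ exceeds $2/\alpha$. By Proposition 2.1(iii) and $n\ge2$, a corresponding unit eigenvector $w$ can be chosen orthogonal to $\nabla\rho_z(x)$.

Put $\sigma(t):=\exp_x(tw)$ and $\phi:=\rho_z\circ\sigma$, so that $\phi'(0)=0$. Choose $\ell>0$ such that $\phi''(t)>2/\alpha$ and $d(\sigma(t),z)<r$ for $|t|\le\ell/2$. Let $p:=\sigma(-\ell/2)$ and $q:=\sigma(\ell/2)$. Then
$$\langle\nabla d_q(p),\nabla\rho_z(p)\rangle=-\phi'(-\ell/2)>\frac\ell\alpha,\qquad\langle\nabla d_p(q),\nabla\rho_z(q)\rangle=\phi'(\ell/2)>\frac\ell\alpha.\tag{6}$$

For $\varepsilon\ge0$, define
$$G_1:=d_q-\ell+\frac\ell\alpha+\varepsilon\rho_p\ \text{ near }p,\qquad G_2:=d_p-\ell+\frac\ell\alpha+\varepsilon\rho_q\ \text{ near }q,$$
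and let
$$T_i(y):=\exp_y\Big(-\alpha\frac{G_i(y)}{\|\nabla G_i(y)\|^2}\nabla G_i(y)\Big).$$
For every $\varepsilon$, we have $T_1(p)=q$ and $T_2(q)=p$. When $\varepsilon=0$, the map $T_1$ moves $y$ by $\alpha G_1(y)$ along the geodesic from $y$ through $q$. Hence
$$d(T_1(y),q)=|1-\alpha|\,|d_q(y)-\ell|\le|1-\alpha|\,d(y,p).$$
So $\|DT_1(p)\|\le|1-\alpha|$ for $\varepsilon=0$, and likewise $\|DT_2(q)\|\le|1-\alpha|$. These differentials depend continuously on $\varepsilon$. Fix $\varepsilon>0$, taking it so small, if $\alpha<2$, that both norms are less than $1$.

The Hessians $\nabla^2G_1(p)$ and $\nabla^2G_2(q)$ are positive definite, and (6) gives (5) at both points. Lemma 3.3 provides smooth strongly convex $f_1,f_2$, negative at $z$, with $f_1=G_1$ near $p$ and $f_2=G_2$ near $q$. Note that $f_1(p)=f_2(q)=\ell/\alpha>0$. With zero levels, the algorithm therefore applies $T_1$ near $p$ at even indices and $T_2$ near $q$ at odd indices. This gives the cycle. If $\alpha<2$, then $p$ is an attracting fixed point of $T_2\circ T_1$.

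For negative levels, replace $f_i$ by $f_i-\ell/(2\alpha)$ and put $f_i^*:=-\ell/(2\alpha)$. The steps near the cycle do not change. □

Define $\alpha_M(r)$ as the supremum of all $a\ge0$ with the following property: for every problem on $M$, every run with $d_C(x^0)\le r$ and $0<\inf_k\alpha_k\le\sup_k\alpha_k<a$ succeeds. Theorem 4.1 gives its value at once.

**Corollary 4.1** *For each $r>0$, we have $\alpha_M(r)=2/\Lambda_M(r)$, where $2/\infty:=0$. The value is the same if one admits only one type of levels, constant relaxation parameters, and two smooth strongly convex constraints with a Slater point.*

**Remark 4.1** In constant curvature $\kappa<0$, we have $U(t)=\sqrt{|\kappa|}\coth(\sqrt{|\kappa|}\,t)\,\mathrm{Id}$. Hence $\alpha_M(r)=2\hbar(\sqrt{|\kappa|}\,r)$. So the inner factor $2$ in (1) can be dropped on these spaces, as in [6] for one function, and no larger bound is valid.

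We now express the size of the threshold in terms of curvature. Let
$$\mathcal R_M:=\sup_\gamma\int_0^1|\mathrm{Ric}(\gamma'(t),\gamma'(t))|\,dt,$$
where $\gamma$ ranges over all unit-speed geodesics. Since the curvature is non-positive, $\mathcal R_M=0$ if and only if $M$ is flat.

**Theorem 4.2** *The following assertions hold.*

(i) *If $\mathcal R_M=0$, then $\alpha_M(r)=2$ for each $r>0$.*

(ii) *If $0<\mathcal R_M<\infty$, let $\mu>0$ solve $(n-1)(\mu+\mu^2)=\mathcal R_M$. Then*
$$\alpha_M(r)\ge\frac{2}{(1+\mathcal R_M)\max\{1,r\}}\quad(r>0),\qquad\alpha_M(r)\le\frac{2}{\mu(r-1)}\quad(r>1).$$

(iii) *If $\mathcal R_M=\infty$, then $\alpha_M(r)=0$ for each $r>0$.*

*Proof* In the flat case $\nabla^2\rho_z=\mathrm{Id}$, which gives (i). In general, with the notation of Proposition 2.1(iv), $\Lambda_M(r)$ is the supremum of $t\|U(t)\|$ over all $\gamma$ and all $t\in\,]0,r]$.

Put $V(t):=U(t)-t^{-1}\mathrm{Id}$. By (3),
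$$(t^2V)'=t^2A-t^2V^2\le t^2A,$$
and $t^2V\to0$ as $t\to0$. For $t\le1$, integration in a parallel frame gives $V(t)\le\int_0^tA\le\mathcal R_M\,\mathrm{Id}$. Thus $t\|U(t)\|\le1+\mathcal R_M$ for $t\le1$.

For $t>1$, we have $d_z\le t-1+d_{\gamma(t-1)}$, with equality at $\gamma(t)$. Comparing Hessians at that point, and using the previous bound at distance $1$, we get $\|U(t)\|\le1+\mathcal R_M$. This proves the first estimate in (ii).

Conversely, suppose that $\Lambda_M(r)<\infty$. Let $0<a<r$ and $\lambda:=\Lambda_M(r)/a$. Then $0\le U\le\lambda\,\mathrm{Id}$ on $[a,r]$. Integrating the trace of (3), we obtain
$$\int_a^r|\mathrm{Ric}(\gamma',\gamma')|\,dt\le\operatorname{tr}U(r)+\int_a^r\operatorname{tr}U^2\,dt\le(n-1)\big(\lambda+(r-a)\lambda^2\big).\tag{7}$$
Every geodesic segment of length $r-a$ has the form $\gamma|_{[a,r]}$ for a suitable $z$. Take $a=r/2$ and cover a unit segment by $\lceil2/r\rceil$ such segments. This gives $\mathcal R_M<\infty$ and proves (iii). For $r>1$, take $a=r-1$. Then (7) gives $\lambda\ge\mu$, which is the second estimate in (ii). □

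**Corollary 4.2** *The threshold $\alpha_M(r)$ is positive for some, or equivalently every, $r>0$ if and only if $\mathcal R_M<\infty$. A constant relaxation parameter for which all runs of all problems on $M$ succeed exists if and only if $M$ is flat.*

Both cases (ii) and (iii) occur among surfaces with curvature unbounded from below.

**Example 4.1** The metric $e^{2y^2}d\xi^2+dy^2$ on $\mathbb R^2$ is complete and has curvature $-(2+4y^2)$. The lines $\xi=\text{const}$ are geodesics, so $\mathcal R_M=\infty$. On this one surface, for every $\alpha\in\,]0,2[$ and every $r>0$, some problem has an attracting cycle within distance $r$ of a Slater point.

**Example 4.2** Take a smooth radial function on $\mathbb R^2$ with values in $[0,1]$, supported in the unit disc and equal to $1$ at the origin. Let $\psi$ be the smooth radial function with this Laplacian and with $\psi(0)=0$. Its radial derivative at radius $s$ lies between $0$ and $\min\{s/2,1/(2s)\}$. Hence $0\le\psi(x)\le\ln(1+|x|)$. Put $p_j:=(j,0)$ and
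$$\phi(x):=\sum_{j\ge1}8^{-j}\psi\big(4^j(x-p_j)\big).$$
The series converges locally uniformly, and $1\le e^{2\phi(x)}\le c(1+|x|)$ for a constant $c$. On each bounded open set, all but finitely many terms are harmonic, so $\phi$ is smooth.

The metric $e^{2\phi}|dx|^2$ is complete and has curvature $K=-e^{-2\phi}\Delta\phi\le0$. Moreover,
$$|K(p_j)|\ge\frac{2^j}{c(1+j)}\to\infty .$$
On the other hand, $K$ vanishes outside the disjoint discs $D_j:=\{|x-p_j|\le4^{-j}\}$, and $|K|\le2^j$ on $D_j$. All geodesics are minimal, so a unit-speed geodesic spends time at most $\operatorname{diam}D_j=O(j4^{-j})$ in $D_j$. Hence $\mathcal R_M<\infty$, and the threshold is positive.

## 5 Relaxation Independent of the Initial Distance

In this section, $\{\alpha_k\}\subseteq\,]0,2]$ is nonincreasing, $P_0:=1$ and $P_{k+1}:=(1+\alpha_k)P_k$. In the first theorem, $M$ need not be a Hadamard manifold.

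**Theorem 5.1** *Suppose that (2) holds and that the sectional curvature of $M$ is bounded from below. Then every run of every problem on $M$ succeeds.*

*Proof* Multiplying the metric by a constant does not change the runs, so we assume that the curvature is at least $-1$. Consider a run that does not stop. Fix $z\in C$ and put
$$r_k:=d(x^k,z),\qquad\Phi_k:=2+\ln\cosh r_k,\qquad u_k:=\alpha_k\Phi_k.$$
Let $k$ be active, and let $\theta$ be the angle between $\gamma_k$ and a minimal geodesic from $x^k$ to $z$. By (4), $r_k\cos\theta\ge s_k$. Since $r_k\coth r_k\le1+r_k\le\Phi_k$, we get $\tanh r_k\cos\theta\ge t_k/u_k$. Proposition 2.2 now gives
$$e^{\Phi_{k+1}-\Phi_k}\le\cosh t_k-\frac{t_k}{u_k}\sinh t_k.\tag{8}$$
This also holds if $k$ is not active.

For $t\ge0$ and $u>0$, the convexity of $\sinh$ on $[0,\infty[$ and the bound $\tanh u\le u$ give
$$u\cosh t-t\sinh t=(u-t)\cosh t+te^{-t}\le(u-t)\cosh t+\sinh t\le\sinh u\le\frac{ue^u}{1+u}.$$
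Hence $\Phi_{k+1}\le(1+\alpha_k)\Phi_k-\ln(1+u_k)$. In terms of the positive numbers $w_k:=\Phi_k/P_k$, this yields
$$w_k-w_{k+1}\ge\frac{\ln(1+u_k)}{P_{k+1}}\ge\frac{\ln(1+u_k)}{3P_k}.\tag{9}$$

We claim that $u_{k_0}\le1$ for some $k_0$. Suppose not, and put $\omega(w):=1+2\ln(1+1/w)$. Then $\ln(1+u_k)>1/2$ for all $k$. Since $\alpha_kP_k=u_k/w_k$,
$$\ln(1+\alpha_kP_k)\le\ln(1+u_k)+\ln(1+1/w_k)\le\omega(w_k)\ln(1+u_k).$$
As $\omega$ is decreasing, (9) implies that
$$\sum_k\frac{\ln(1+\alpha_kP_k)}{P_k}\le3\sum_k\omega(w_k)(w_k-w_{k+1})\le3\int_0^{w_0}\omega(w)\,dw<\infty .$$
This contradicts (2) and proves the claim.

If $u_k\le1$, the inequality $\cosh t\le1+\frac t2\sinh t$ bounds the right side of (8) by $1-t_k^2/(2u_k)$. Hence
$$\Phi_{k+1}\le\Phi_k-\frac{\alpha_ks_k^2}{2\Phi_k},$$
and in particular $u_{k+1}\le1$. By induction, this holds for all $k\ge k_0$. So the run is bounded, $\sum_k\alpha_ks_k^2<\infty$, and $\alpha_k\le1/2$ for $k\ge k_0$.

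Finally, the $k$th term in (2) is at most $\alpha_k$, so $\sum_k\alpha_k=\infty$. By monotonicity, $\sum_j\min_{k\in N_j}\alpha_k=\infty$. Lemma 3.2 completes the proof. □

The converse needs only one constraint on the hyperbolic plane $\mathbb H^2$.

**Theorem 5.2** *Suppose that (2) fails. Then, for either type of levels, there is a problem on $\mathbb H^2$ with one smooth constraint and a Slater point that has an unsuccessful run. If moreover $\sum_k\alpha_k=\infty$, then, for zero level and any $\varepsilon>0$, the constraint $f$ and the run can be chosen so that*
$$d_Q\le\max\{f,0\}\le(1+\varepsilon)d_Q\quad\text{and}\quad d_Q(x^k)\ge\tfrac12P_k\,d_Q(x^0)\to\infty .$$

*Proof* We use the half-plane $\{(\xi,y):y>0\}$ with metric $(d\xi^2+dy^2)/y^2$, and write vectors in the orthonormal frame $(y\partial_\xi,y\partial_y)$. The Busemann function $b:=-\ln y$ is smooth and convex, with $\nabla b=(0,-1)$. If a unit-speed geodesic $\gamma$ starts at angle $\theta$ to the upward vertical, then
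$$b(\gamma(t))-b(\gamma(0))=\ln(\cosh t-\cos\theta\sinh t)\ge t+2\ln\sin\frac\theta2.\tag{10}$$

We construct examples with zero level and $f(x^k)\ge1$ for all $k$. The constraint $f-\frac12$ with level $-\frac12$ then has the same run.

If $\sum_k\alpha_k<\infty$, take $f:=e^b-1$ and $b(x^0)=1+\sum_k\alpha_k$. Then $t_k\le\alpha_k$, so $b(x^k)\ge1$ for all $k$. From now on, assume that $\sum_k\alpha_k=\infty$. Put $v_k:=\alpha_kP_k$, and let $S<\infty$ be the sum in (2).

*Step 1: The number $v:=\inf_kv_k$ is positive.* Let $J:=\{k:v_k\le1\}$. For $k\in J$, the $k$th term of $S$ is at least $\alpha_k\ln2$. So $\sum_{k\in J}\alpha_k\le2S$, and the complement of $J$ is infinite. Given $k\in J$, let $j$ be the first later index outside $J$. Since $v_{i+1}\le(1+\alpha_i)v_i$ for all $i$, we have $1<v_j\le e^{2S}v_k$. Thus $v\ge e^{-2S}$.

*Step 2: A convex perturbation.* Let $H:=\{(\xi+1)^2+y^2\ge4\}$, which is a hyperbolic half-plane, and let $o:=(0,1)$. Outside $H$,
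$$\sinh d_H=\frac{4-(\xi+1)^2-y^2}{4y},$$
so $\nabla d_H(o)=-(1,2)/\sqrt5$. Choose a smooth, convex, nondecreasing Lipschitz function $\varphi$ on $\mathbb R$ that vanishes near $0$ and satisfies $\varphi'(d_H(o))=\sqrt5$. Then $h:=\varphi\circ d_H$ is smooth, convex, non-negative and Lipschitz. It vanishes outside $[-3,1]\times\,]0,2]$, and $\nabla h(o)=-(1,2)$. Let $c\ge1$ bound both $h(o)$ and the Lipschitz constant of $h$.

*Step 3: The iterates.* Choose $r_0\ge c$ so large that
$$\frac{vr_0}{2}\ge\max\Big\{400,\frac c\varepsilon\Big\},\qquad3S\Big(1+\frac{\ln r_0}{\ln(1+v)}\Big)\le\frac{r_0}2,\tag{11}$$
and let $x^0:=(0,e^{-r_0})$. Given $x^k=(\xi_k,y_k)$, put $r_k:=b(x^k)$, $u_k:=\alpha_kr_k$ and
$$h_k(\xi,y):=\frac1{u_k}\,h\Big(\frac{\xi-\xi_k}{y_k},\frac y{y_k}\Big).$$
The inner map is an isometry taking $x^k$ to $o$. Let $x^{k+1}$ be the result of one step from $x^k$ for the constraint $b+h_k$ with parameter $\alpha_k$. We show by induction that
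$$\tfrac12r_0P_k\le r_k\le r_0P_k.\tag{12}$$

This is clear for $k=0$. Assume it for all indices up to $k$. Then $u_k\ge vr_0/2\ge400$. With $\beta:=1/u_k$, we have
$$-g^k=(\beta,1+2\beta),\qquad1+2\beta\le\|g^k\|\le1+3\beta,\qquad r_k\le(b+h_k)(x^k)\le(1+2\beta)r_k,$$
where the last inequality uses $h(o)\le r_0\le2r_k$. Hence $u_k-3\le t_k\le u_k$. The angle $\theta_k$ between $-g^k$ and the upward vertical satisfies $\sin(\theta_k/2)\ge\frac12\sin\theta_k\ge\beta/4$. By (10) and the inequality $3+2\ln4<\ln400$,
$$r_k<r_k+u_k-3\ln u_k\le r_{k+1}\le r_k+u_k=(1+\alpha_k)r_k.\tag{13}$$
This gives the upper bound in (12) for $k+1$. For $j\le k$, we have $\ln u_j\le\ln r_0+\ln(1+v_j)$ by (12). Using (13) at these indices, and then (11), we obtain
$$\frac{r_{k+1}}{P_{k+1}}\ge r_0-3\sum_{j\le k}\frac{\ln r_0+\ln(1+v_j)}{P_j}\ge r_0-3S\Big(1+\frac{\ln r_0}{\ln(1+v)}\Big)\ge\frac{r_0}2 .$$
This completes the induction.

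*Step 4: One function generates all the steps.* The geodesic $\gamma_k$ starts upward and to the right, along a semicircle centered at $(\xi_k+y_k\cot\theta_k,0)$. We have $\cot\theta_k>2$, and $y_{k+1}<y_k$ by (13). Therefore
$$\xi_{k+1}>\xi_k+2y_k\cot\theta_k>\xi_k+4y_k.$$
It follows that the sets $[\xi_k-3y_k,\xi_k+y_k]\times\,]0,2y_k]$, which contain the supports of the $h_k$, are pairwise disjoint. They form a locally finite family, since $y_k\to0$ by (12).

Thus $f:=b+\sum_kh_k$ is smooth and convex, and it is $(1+\varepsilon)$-Lipschitz by (11). It equals $b+h_k$ near $x^k$, so $\{x^k\}$ is its run. Since $f\ge b$ and $2y_0<1$, we have $Q=\{y\ge1\}$ and $d_Q=\max\{b,0\}$. Both estimates now follow, the second from (12). □

**Corollary 5.1** *Condition (2) is necessary and sufficient for the success of all runs on all complete manifolds with sectional curvature bounded from below. In particular, for $c\in\,]0,2]$:*

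(i) *$\alpha_k=c/(k+1)$ has this property if and only if $c\le1$;*

(ii) *$\alpha_k=c/(k+1)^p$ with $0\le p<1$ never has it.*

*Proof* The first assertion combines Theorems 5.1 and 5.2. In (i), $P_k$ has order $k^c$. So the terms of (2) have order $1/k$ if $c\le1$, and order $k^{-c}\ln k$ if $c>1$. In (ii), the terms are at most $\ln(1+2P_k)/P_k$, and $P_k$ grows faster than every power of $k$. □

## 6 Conclusions

We have computed the relaxation threshold of the cyclic subgradient projection algorithm on every Hadamard manifold of dimension at least two. For these manifolds, and for relaxation bounds depending only on the manifold and the initial distance, this answers the question of [4]: the lower curvature bound can be replaced by $\mathcal R_M<\infty$, and by nothing weaker. Under a lower curvature bound, (2) describes exactly the nonincreasing sequences in $]0,2]$ that need neither that bound nor the initial distance as input.

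We have not determined the threshold on individual manifolds outside the Hadamard class, or what happens at the threshold itself. Our cycles use two constraints, and we do not know whether a single constraint always has the same threshold. An analogue of (2) for nonmonotone sequences also remains to be found.

## References

1. Censor, Y., Lent, A.: Cyclic subgradient projections. Math. Program. **24**, 233–235 (1982)
2. Polyak, B.T.: Minimization of unsmooth functionals. USSR Comput. Math. Math. Phys. **9**(3), 14–29 (1969)
3. Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds. J. Optim. Theory Appl. **152**, 773–785 (2012)
4. Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures. J. Optim. Theory Appl. **164**, 202–217 (2015)
5. Wang, X.M., Li, C., Wang, J.H., Yao, J.C.: Linear convergence of subgradient algorithm for convex feasibility on Riemannian manifolds. SIAM J. Optim. **25**, 2334–2358 (2015)
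6. Ferreira, O.P., Louzeiro, M.S., Prudente, L.F.: Iteration-complexity of the subgradient method on Riemannian manifolds with lower bounded curvature. Optimization **68**, 713–729 (2019)
7. Wang, X.M.: Subgradient algorithms on Riemannian manifolds of lower bounded curvatures. Optimization **67**, 179–194 (2018)
8. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature. arXiv:2605.24780 (2026)
9. Lewis, A.S., López-Acedo, G., Nicolae, A.: Horoballs and the subgradient method. arXiv:2403.15749 (2024)
10. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. In: Conference on Learning Theory (2023). arXiv:2306.02959
11. Wu, W., Zhang, H., Zhang, C., Li, Y., Zheng, C., Fang, C., Li, H., Lin, Z.: Geodesically convex optimization in hyperbolic space: matching lower bounds. arXiv:2610.12184 (2026)
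12. Criscitiello, C.: Tight lower bounds for Lipschitz geodesically convex optimization on hyperbolic space. arXiv:2610.26815 (2026)
13. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: Conference on Learning Theory (2016)
14. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
15. Petersen, P.: Riemannian Geometry, 3rd edn. Springer, Cham (2016)
16. Bridson, M., Haefliger, A.: Metric Spaces of Non-positive Curvature. Springer, Berlin (1999)
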